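# Training Implicit Subgraph Neural Networks at a Cost Independent of the Graph Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graph networks define their embeddings by a fixed-point equation that couples all nodes. Zhong et al. (2025) train such a network for subgraph classification in $\tilde O(\epsilon^{-3/2})$ iterations, and the best general methods for contractions need $\tilde O(\epsilon^{-1})$. However, each of these iterations processes the entire graph. We show that the size of the graph can be removed from the cost. For smooth contractive message passing on a graph with $N$ edges, our Hessian-free algorithm finds an $\epsilon$-stationary point of the exact training loss with

$$O\Big(\min\big\{\epsilon^{-3/2},\ \epsilon^{-1}\sqrt{N\log(1/\epsilon)}\big\}\Big)$$

operations in expectation, each involving a single node or edge. The result holds for nonlinear layers, arbitrary degrees and every fixed contraction factor below one. It is optimal up to a constant when $N\ge 1/\epsilon$, and up to a factor $O(\sqrt{\log(1/\epsilon)})$ otherwise. The main tool is an exactly unbiased estimator of the infinite-depth embedding whose variance and expected cost are bounded independently of the graph.

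## 1. Introduction

Many prediction problems concern small parts of a very large graph, such as a group of proteins in an interaction network. The label of such a subgraph may depend on distant nodes. Implicit graph networks (Gu et al., 2020; Liu et al., 2021) capture this dependence by running message passing to equilibrium.

Zhong et al. (2025) brought these models to subgraph classification with `ISNN`, which they train as a bilevel problem. Their main result (Theorem 3.8 and Remark 3.9) gives an $\epsilon$-stationary point of a penalized objective in $\tilde O(\epsilon^{-3/2})$ iterations. As in Shen & Chen (2023), $\epsilon$ bounds the squared stationarity residual. Implicit differentiation needs only $\tilde O(\epsilon^{-1})$ applications of a smooth layer and its adjoint (Grazzi et al., 2023). On a graph with $N$ edges, the two methods therefore cost $\tilde O(N\epsilon^{-3/2})$ and $\tilde O(N\epsilon^{-1})$.

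Neighbor sampling is the natural way to remove $N$, but it interacts badly with infinite depth. A nonlinear layer turns sampling noise into bias. Controlling the error with a fixed fan-out calls for a tree of depth about $\log(1/\epsilon)$ and fan-out polynomial in $1/\epsilon$, so the tree has quasi-polynomial size. Nesting the usual unbiased one-layer estimators does not help, because the cost and the number of moments required grow with every layer.

**Present work.** We linearize each node update at a *pilot*, a rough estimate whose accuracy does not depend on $\epsilon$. The linear part is propagated along one random walk. The remaining error is of second order, so it can be cancelled exactly by corrections that are triggered only rarely. The recursion then forms a subcritical branching process, and clipping allows its analysis to close using second moments alone.

We obtain three results.

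- We construct **an unbiased estimator of the equilibrium** whose variance and expected cost do not depend on the graph, for every contraction factor below one (Proposition 3.2).
- We prove **a training bound of $O(\epsilon^{-3/2})$ single-node and single-edge operations**, with a better bound on small graphs (Theorem 3.7). For the `ISNN` layer, the constant is polynomial in the regularity parameters.
- We prove **a lower bound for all randomized algorithms** that matches the upper bound on large graphs and nearly matches it on small ones (Theorem 4.1).

## 2. Related Work

**Bilevel Optimization:** The analysis of `ISNN` adapts the penalty method of Shen & Chen (2023). For a lower-level contraction, Grazzi et al. (2023) obtain $O(\epsilon^{-1}\log(1/\epsilon))$ deterministic and $O(\epsilon^{-2})$ stochastic oracle calls. Even their stochastic iterations update the full state vector. For strongly convex lower levels, recent work removes inner loops (Gu et al., 2026) and studies the condition number (Chen et al., 2026). Zhou & Niu (2026) obtain $\tilde O(n+\sqrt n\,\kappa^{7/2}\epsilon^{-1})$ component gradients for sums of $n$ terms with condition number $\kappa$. Their bound does not give ours. Message passing need not minimize an energy, and when a graph energy is split into edge terms, the ratio of component smoothness to strong convexity grows with the number of nodes.

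**Sampling in Graph Networks:** Neighbor sampling (Hamilton et al., 2017) approximates embeddings and gradients of networks of *fixed* depth at a cost independent of the graph (Sato et al., 2022). Historical embeddings (Chen et al., 2018; Shi et al., 2023) reduce the sampling error by keeping a table over all nodes. One of our pilots borrows this device.

**Nested Monte Carlo:** Solving linear systems by random walks goes back to von Neumann and Ulam (Forsythe & Leibler, 1950). Our corrections use randomized multilevel telescoping (Giles, 2008; Rhee & Glynn, 2015; Blanchet & Glynn, 2015). This technique has been applied to optimization (Hu et al., 2021) and to any fixed number of nested expectations (Syed & Wang, 2023). The closest antecedent of our estimator is the planning algorithm of Grill et al. (2019). It linearizes a smooth Bellman operator at a coarse estimate and reaches error $\varepsilon$ with $\tilde O(\varepsilon^{-4})$ samples. We take the linearization idea from that work. What we add is a pilot of constant accuracy combined with subcritical corrections, which gives exact unbiasedness at infinite depth.

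## 3. Methodology

### 3.1. Preliminaries

**Notation:** Let $\mathcal V$ be the nodes of the hybrid graph, including supernodes, and let $\mathcal S$ be a separate index set for the labeled subgraphs. Each $u\in\mathcal V\cup\mathcal S$ has a probability vector $P_u$ on $\mathcal V$. It holds aggregation weights if $u$ is a node and pooling weights if $u$ is a subgraph. The graph size $N$ is the total number of nonzero weights.

We write $\mathbb B(B)$ for the closed Euclidean ball of radius $B$ about zero, and $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$. For a contraction factor $q$, put $\kappa=1/(1-q)$.

**Graph Implicit Models:** The parameters $x$ lie in a closed convex set $\mathcal X\subseteq\mathbb R^p$. The embeddings $z_u^*(x)\in\mathbb R^d$ and aggregates $a_u^*(x)$ satisfy

$$z_u^*=\sigma_u(x,a_u^*)\quad(u\in\mathcal V),\qquad a_u^*=\sum_{v\in\mathcal V}P_{uv}z_v^*\quad(u\in\mathcal V\cup\mathcal S).\tag{1}$$

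The node features are part of $\sigma_u$. For $u\in\mathcal S$, the scalar $\sigma_u(x,a)$ denotes the classification loss at the pooled embedding $a$. `ISNN` uses the layer of Liu et al. (2021), in which $W$ and $\xi$ are components of $x$:

$$\sigma_u(x,a)=\alpha\,h(W)a+\psi_\xi(\hat X_u),\qquad h(W)=\frac{W^\top W}{\|W\|_F^2+e_h}.\tag{2}$$

**Local Operations:** Each of the following counts as one local operation:

- drawing a uniform subgraph, drawing $v\sim P_u$, or reading one nonzero weight;
- evaluating one map $\sigma_u$ at one point with $x\in\mathcal X$;
- computing one vector–Jacobian product of $\sigma_u$ at such a point.

A sweep over the graph costs $\Theta(N)$ local operations. We work in exact arithmetic. Besides local operations, our algorithm uses a proportional number of vector operations and one projection onto $\mathcal X$ per iteration.

### 3.2. Unbiased Equilibrium Representation

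We first hold the parameters fixed.

**Definition 3.1.** Maps $(\phi_u)_{u\in\mathcal V}$ form a *$(q,L,B)$-system* if there are $\rho>0$ and a compact convex set $\mathcal C$ with $0\in\mathcal C\subseteq\mathbb B(B)$ such that:

- every $\phi_u$ maps $\mathcal C$ into itself;
- on $\mathcal C+\mathbb B(\rho)$, every $\phi_u$ is $q$-Lipschitz and has an $L$-Lipschitz derivative.

For $0<q<1$, Banach's theorem in the norm $\max_u\|z_u\|$ gives a unique $z^*\in\mathcal C^{\mathcal V}$ with $z_u^*=\phi_u(a_u^*)$, where $a_u^*=\sum_vP_{uv}z_v^*$. A *$\tau$-pilot* is a routine that, given $u$, returns $a_0\in\mathcal C$ with $\|a_0-a_u^*\|_{L^4}\le\tau$. Any randomness it uses is fresh at each query.

The basic step estimates $\phi(\mathbb EY)$ from independent copies of $Y$, given a bound $V$ on $\mathbb E\|Y\|^2$. For an integer $n\ge1$, set

$$n_k=2^kn,\qquad \tau_k^2=\frac{4V}{n_k},\qquad \pi_0=q,\qquad \pi_k=\frac{2^{-3k/2}}{16\kappa n}\quad(k\ge1).$$

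These probabilities satisfy $\sum_k\pi_k<1$. We linearize without derivatives by

$$S_k(a,y)=\phi(a)+\frac{\phi(a+t(y-a))-\phi(a)}{t},\qquad t=\min\Big\{1,\frac{\tau_k^2}{\|y-a\|^2},\frac{\rho}{\|y-a\|}\Big\}.$$

For $k\ge1$, the estimate $a_k$ is formed from $n_k$ fresh samples. Project each sample onto $\mathbb B(\sqrt{n_kV})$, average them, and project the average onto $\mathcal C$.

**Algorithm 1** `Debias`

1. **Input:** a map $\phi$, a sampler for $Y$, a point $a_0\in\mathcal C$, and $q,V,n$.
2. Draw a level $k\ge0$ with probability $\pi_k$. With the remaining probability, **return** $\phi(a_0)$.
3. If $k=0$, draw $Y$ and set $\delta_0=S_0(a_0,Y)-\phi(a_0)$.
4. If $k\ge1$, form $a_k$, and also $a_{k-1}$ if $k\ge2$. Draw fresh samples $Y_1,\dots,Y_{n_k}$ and set
$$\delta_k=\frac1{n_k}\sum_{j}\big[S_k(a_k,Y_j)-S_{k-1}(a_{k-1},Y_j)\big].$$
5. **Return** $\phi(a_0)+\delta_k/\pi_k$.

For a $(q,L,B)$-system, put

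$$V=(6\kappa B)^2,\qquad n=1+\big\lceil\kappa(500LV/B)^2\big\rceil,\qquad \tau=2\sqrt{V/n}.\tag{3}$$

The routine $\texttt{Embed}(u)$ runs `Debias` on $\phi_u$, taking $a_0$ from a $\tau$-pilot. Its sampler draws $v\sim P_u$ and returns an independent call of $\texttt{Embed}(v)$. No limit is placed on the depth.

**Proposition 3.2.** *$\texttt{Embed}(u)$ terminates almost surely. Its output has mean exactly $z_u^*$ and second moment at most $V$. In expectation it uses $O(\kappa)$ neighbor draws, map evaluations and pilot queries.*

The proof is in Appendix A. Averaging $\lceil V/\varepsilon^2\rceil$ calls thus gives any embedding to root-mean-square error $\varepsilon$.

### 3.3. Formulation and Optimization

We minimize the average loss at the exact equilibrium (1):

$$\min_{x\in\mathcal X}\ \Phi(x)=\frac1{|\mathcal S|}\sum_{u\in\mathcal S}\sigma_u\big(x,a_u^*(x)\big).\tag{4}$$

Let $r=(1+q)/2$. Draw $u_0$ uniformly from $\mathcal S$ and continue with $u_{j+1}\sim P_{u_j}$. Stop at an independent time $R$ with $\Pr(R\ge k)=r^k$. For $\mathbf a=(a^0,\dots,a^R)$, put $J_j=\partial_a\sigma_{u_j}(x,a^j)$ and $H_j=\partial_x\sigma_{u_j}(x,a^j)$, and define

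$$\Psi(x,\mathbf a)=\sum_{k=0}^Rr^{-k}\,(J_0\cdots J_{k-1}H_k)^\top.\tag{5}$$

One evaluation of $\Psi$ takes $R+1$ vector–Jacobian products. Appendix B shows that

$$\nabla\Phi(x)=\mathbb E\,\Psi(x,\mathbf a^*(x)),\qquad \mathbf a^*(x)=(a^*_{u_j}(x))_{j\le R}.\tag{6}$$

The estimator $\texttt{Grad}(x)$ draws a walk and applies `Debias` to $\Psi(x,\cdot)$ with $n=1$ and $a_0=0$. Its sampler returns $(\texttt{Embed}(v_j))_{j\le R}$ for fresh draws $v_j\sim P_{u_j}$.

We also need an estimator $\texttt{Diff}(x,x')$ of $\nabla\Phi(x')-\nabla\Phi(x)$. Let $\beta=\|x'-x\|/\theta$, where $\theta$ is a constant fixed in Appendix B. If $\beta=0$, return zero. If $\beta>1$, return $\texttt{Grad}(x')-\texttt{Grad}(x)$. Otherwise define, for any map $\phi(x,a)$,

$$\phi^\sharp(a,w)=\frac{\phi(x',a+\beta w)-\phi(x,a)}{\beta}.\tag{7}$$

The lifted maps $\Sigma_u(a,w)=(\sigma_u(x,a),\sigma_u^\sharp(a,w))$ have the equilibrium $\big(z^*(x),(z^*(x')-z^*(x))/\beta\big)$. Run the construction of `Grad` with $\Sigma_u$ and $\Psi^\sharp$ in place of $\sigma_u$ and $\Psi$, and multiply the result by $\beta$.

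The outer loop is the projected SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018; Wang et al., 2019). An *anchor* is a gradient estimate with mean squared error at most $\epsilon/24$. It is obtained by averaging `Grad` or, on small graphs, by full sweeps.

**Algorithm 2** Local Training

1. **Input:** $x^0\in\mathcal X$, a step size $\eta$, and integers $T,K$.
2. **For** $t=0,\dots,T-1$:
   - If $K$ divides $t$, let $g^t$ be an anchor at $x^t$.
   - Otherwise, let $g^t$ be $g^{t-1}$ plus the mean of $K$ independent calls of $\texttt{Diff}(x^{t-1},x^t)$.
   - Set $x^{t+1}=\mathrm{Proj}_{\mathcal X}(x^t-\eta g^t)$.
3. **Return** $\hat x$, chosen uniformly from $x^0,\dots,x^{T-1}$.

### 3.4. Convergence Analysis

**Definition 3.3.** Let $\mathcal G(x)=x-\mathrm{Proj}_{\mathcal X}(x-\nabla\Phi(x))$. A random point $\hat x\in\mathcal X$ is *$\epsilon$-stationary* if $\mathbb E\|\mathcal G(\hat x)\|^2\le\epsilon$.

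Fix $q\in[1/2,1)$ and $B,\Lambda\ge1$. The next two conditions are required for all $x$ in an open convex set containing $\mathcal X$.

**Assumption 3.4.** For every $u\in\mathcal V$, the map $\sigma_u(x,\cdot)$ sends $\mathbb B(B)$ into itself and is $q$-Lipschitz on $\mathbb B(B+1)$.

**Assumption 3.5.** For every $u\in\mathcal V\cup\mathcal S$, the derivatives $\partial_x^j\partial_a^k\sigma_u$ with $j\le2$ and $1\le j+k\le4$ are continuous and have operator norm at most $\Lambda$ for $a\in\mathbb B(B+1)$.

**Remark 3.6.** Consider the layer (2) with mean aggregation, bounded parameters and features, a $C^2$ encoder and a $C^4$ classification loss. Both assumptions hold with $q=\max\{\alpha,1/2\}$, $B=\max\{1,\kappa\sup\|\psi\|\}$ and a constant $\Lambda$ that does not depend on the graph. They still hold if $\tanh$ is applied to (2). With symmetric degree normalization, (2) reduces to (1) after dividing $z_u$ by $\sqrt{\deg u/\deg_{\min}}$. The constants then also depend polynomially on $\deg_{\max}/\deg_{\min}$.

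From now on, $C$ denotes a quantity bounded by a universal polynomial in $\kappa$, $B$ and $\Lambda$. Its value may change from line to line. It never depends on $N$, $d$, $p$ or $\epsilon$.

**Theorem 3.7.** *Suppose Assumptions 3.4 and 3.5 hold. Let $0<\epsilon\le1/3$, let $\Delta\ge\max\{1,\Phi(x^0)-\inf_{\mathcal X}\Phi\}$, and put*

$$\mathcal W=\Delta\,\min\Big\{\epsilon^{-3/2},\ \epsilon^{-1}\sqrt{N\log(1/\epsilon)}\Big\}.$$

*With the parameters of Appendix B, Algorithm 2 returns an $\epsilon$-stationary point of (4) using at most $C\mathcal W$ local vector–Jacobian products in expectation. Depending on the choice of pilot, its expected total number of local operations is at most:*

*(a) $C\mathcal W$, if the node maps are affine in $a$, as in (2), while the losses may be nonlinear;*

*(b) $\exp\big(O(\kappa\log^2(\kappa B\Lambda))\big)\,\mathcal W$, for general node maps;*

*(c) $C\mathcal W+C\Delta N\epsilon^{-1/2}$, for general node maps. This is at most $C\mathcal W$ when $N\le1/\epsilon$.*

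**Remark 3.8.** Compared with Theorem 3.8 of Zhong et al. (2025), the work falls by a factor of at least order $N$ for fixed regularity constants. Stationarity also refers to the training loss itself, with no penalty parameter. Their theorem is stated for an abstract contraction. Ours uses the message-passing form (1) and more derivatives in $a$. The extra derivatives are needed only for the exponent of $\epsilon$, as the next result shows.

**Proposition 3.9.** *Suppose Assumption 3.4 holds, and Assumption 3.5 holds only for $j+k\le2$. Then an $\epsilon$-stationary point can be found with $C\Delta\epsilon^{-2}\log^2(1/\epsilon)$ local operations and pilot queries in expectation. With the sampled pilot below, the total cost is again independent of $N$.*

The proofs are in Appendices B and C.

### 3.5. Pilot Construction

Appendix B requires a $\tau_*$-pilot for the maps $\sigma_u(x,\cdot)$ at the current and previous iterates, where $\tau_*\ge1/C$. Each of the following constructions uses forward evaluations only.

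**Zero pilot.** For affine node maps we will have $\tau_*\ge B$, so $a_0=0$ suffices.

**Sampled pilot.** We use the sparse sampling tree of Kearns et al. (2002). Set $a_u^{(0)}=0$ and

$$a_u^{(j)}=\frac1b\sum_{i=1}^b\sigma_{v_i}\big(x,a_{v_i}^{(j-1)}\big),\qquad v_i\sim P_u,$$

with independent recursive calls. Let $e_j=\max_u\|a_u^{(j)}-a_u^*\|_{L^4}$. Minkowski's inequality and the moment bound (8) below give $e_j\le qe_{j-1}+2B/\sqrt b$. Hence $e_D\le q^DB+2\kappa B/\sqrt b$.

For $\tau_*<B$, choose $D=\lceil\kappa\log(2B/\tau_*)\rceil$ and $b=\lceil(4\kappa B/\tau_*)^2\rceil$. Then $e_D\le\tau_*$, and one query costs $O(b^D)\le\exp(O(\kappa\log^2(\kappa B\Lambda)))$ operations.

**Cached pilot.** At a reference point $\tilde x$, compute every aggregate to accuracy $\tau_*/2$ by fixed-point iteration from zero. This costs $CN$. Each aggregate is $\kappa\Lambda$-Lipschitz in $x$, by (10) below. The table is therefore valid while $\|x-\tilde x\|\le\tau_*/(2\kappa\Lambda)$, and we rebuild it when an iterate leaves this ball. We keep the two latest tables. The total cost is at most

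$$CN\Big(1+\sum_t\|x^{t+1}-x^t\|\Big).$$

## 4. Efficiency

Table 1 expresses the earlier guarantees in local operations.

**Table 1:** Cost of training, with the regularity constants and $\Delta$ fixed.

| Result | Objective | Local operations |
|---|---|---|
| Zhong et al. (2025) | penalized | $\tilde O(N\epsilon^{-3/2})$ |
| Grazzi et al. (2023), deterministic | exact | $O(N\epsilon^{-1}\log(1/\epsilon))$ |
| **Theorem 3.7** | exact | $O(\min\{\epsilon^{-3/2},\epsilon^{-1}\sqrt{N\log(1/\epsilon)}\})$ |
| **Theorem 4.1** | exact | $\Omega(\min\{\epsilon^{-3/2},\epsilon^{-1}\sqrt N\})$ |

**Theorem 4.1.** *There are absolute constants $c,\epsilon_0,\Lambda_0>0$ with the following property. Let $N\ge2$ and $0<\epsilon\le\epsilon_0$. Consider all instances of size at most $N$, in any parameter dimension, with $q=1/2$, $B=\Delta=1$ and $\Lambda=\Lambda_0$. A randomized algorithm that returns an $\epsilon$-stationary point on every such instance must, on one of them, use at least $c\min\{\epsilon^{-3/2},\epsilon^{-1}\sqrt N\}$ local operations in expectation.*

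Lower bounds of these orders are known for finite-sum and stochastic problems under mean-square smoothness (Fang et al., 2018; Zhou & Gu, 2019; Arjevani et al., 2023). Our class requires uniform bounds on each loss, so Appendix D adapts their approach to that setting. The hard instances have no message passing. On large graphs, infinite depth therefore changes the optimal cost only by a factor depending on $\kappa$, $B$ and $\Lambda$.

## 5. Conclusion

Smooth contractive graph networks can be trained with $O(\epsilon^{-3/2})$ local operations regardless of the size of the graph, and no bound independent of the graph can be of smaller order. The results are theoretical, and we have not optimized the polynomial $C$. For nonlinear layers, it remains open whether the total cost can be both independent of $N$ and polynomial in $\kappa$. The factor $\sqrt{\log(1/\epsilon)}$ on small graphs and the case of nonsmooth activations are also open.

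## A. Proof of Proposition 3.2

For independent, identically distributed centered vectors $X_1,\dots,X_b$, expanding the fourth power gives

$$\mathbb E\Big\|\sum_iX_i\Big\|^4\le b\,\mathbb E\|X_1\|^4+3b^2(\mathbb E\|X_1\|^2)^2.\tag{8}$$

**Lemma A.1.** *Let $\mathcal C\subseteq\mathbb B(B)$ be compact and convex. On $\mathcal C+\mathbb B(\rho)$, let $\phi$ be $l$-Lipschitz with an $L$-Lipschitz derivative. Suppose $\mathbb EY=a^*\in\mathcal C$ and $\mathbb E\|Y\|^2\le V$. Let $a_0\in\mathcal C$ be independent of the samples and the level, with $\|a_0-a^*\|_{L^4}\le\tau_0$. Then the output $X$ of `Debias` satisfies $\mathbb EX=\phi(a^*)$ and*

$$\|X\|_{L^2}\le\max_{\mathcal C}\|\phi\|+\frac{l}{\sqrt q}(\sqrt V+B)+500LV\sqrt{\kappa/n}.$$

*The number of samples depends only on the level, and its mean is at most $1-1/(2\kappa)$.*

*Proof.* Fix $k\ge1$ and put $\lambda=\sqrt{n_kV}$. Clipping changes the mean by at most $\mathbb E(\|Y\|-\lambda)_+\le V/(4\lambda)$. A centered clipped sample has norm at most $2\lambda$ and second moment at most $V$, so its fourth moment is at most $4n_kV^2$. By (8) and nonexpansiveness of the projection,

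$$\|a_k-a^*\|_{L^4}\le(7^{1/4}+1/4)\sqrt{V/n_k}\le\tau_k.$$

The bound $\|a_k-a^*\|_{L^4}\le\tau_k$ also holds for $k=0$, by hypothesis.

Expand $\phi$ at $a\in\mathcal C$, once toward $a+t(y-a)$ and once toward $a^*$. Since $t\|y-a\|^2\le\tau_k^2$,

$$\|S_k(a,y)-\phi(a^*)-D\phi(a)(y-a^*)\|\le\frac L2\big(\tau_k^2+\|a-a^*\|^2\big).\tag{9}$$

At $a=a_k$, the right side has $L^2$ norm at most $L\tau_k^2$.

Let $\bar Y$ be the mean of $Y_1,\dots,Y_{n_k}$. By (9), $\delta_k$ differs from $(D\phi(a_k)-D\phi(a_{k-1}))(\bar Y-a^*)$ by at most $L(\tau_k^2+\tau_{k-1}^2)$ in $L^2$. Since $\bar Y$ is independent of $(a_k,a_{k-1})$,

$$\|\delta_k\|_{L^2}\le L(\tau_k+\tau_{k-1})\frac{\tau_k}{2}+3L\tau_k^2\le5L\tau_k^2\qquad(k\ge1).$$

Consequently,

$$\sum_{k\ge1}\frac{\|\delta_k\|_{L^2}}{\sqrt{\pi_k}}\le80LV\sqrt{\kappa/n}\sum_{k\ge1}2^{-k/4}\le500LV\sqrt{\kappa/n}.$$

We also have $\|\delta_0\|\le l\|Y-a_0\|$. Minkowski's inequality now gives the bound on $\|X\|_{L^2}$.

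For the mean, put $\mu_k=\mathbb ES_k(a_k,Y)$, with $Y$ independent of $a_k$. Then $\mathbb E[\phi(a_0)+\delta_0]=\mu_0$, and $\mathbb E\delta_k=\mu_k-\mu_{k-1}$ for $k\ge1$. As $\sum_k\mathbb E\|\delta_k\|<\infty$, we obtain $\mathbb EX=\lim_k\mu_k$. By (9), $\|\mu_k-\phi(a^*)\|\le L\tau_k^2\to0$.

Finally, level $0$ uses one sample and level $k\ge1$ uses at most $3n_k$. The expected number is at most

$$q+\frac3{16\kappa}\sum_{k\ge1}2^{-k/2}\le1-\frac1{2\kappa}.\qquad\square$$

*Proof of Proposition 3.2.* The levels are drawn independently, and they determine the number of recursive calls. The calls thus form a Galton–Watson tree with offspring mean at most $1-1/(2\kappa)$. This tree is almost surely finite and has expected size at most $2\kappa$. A call with $j$ children uses one pilot query and $O(1+j)$ other operations. This proves the cost bound.

For the analysis only, let $X_u^{(j)}$ be the output when every call at depth $j$ is replaced by the exact embedding of its node. We claim that

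$$\mathbb EX_u^{(j)}=z_u^*\quad\text{and}\quad\|X_u^{(j)}\|_{L^2}\le\sqrt V\qquad\text{for all }u,j.$$

This is clear for $j=0$. If it holds for $j$, the sampler used by $X_u^{(j+1)}$ has mean $a_u^*$ and second moment at most $V$. Lemma A.1 with $l=q$ gives the mean $\phi_u(a_u^*)=z_u^*$. By (3), it also gives

$$\|X_u^{(j+1)}\|_{L^2}\le B+\sqrt q(\sqrt V+B)+B\le3B+\Big(1-\frac1{2\kappa}\Big)\sqrt V=\sqrt V.$$

Now use the same randomness for all $j$. Once $j$ exceeds the height of the tree, $X_u^{(j)}$ equals the output of $\texttt{Embed}(u)$. Hence $X_u^{(j)}$ converges to that output almost surely. The sequence is bounded in $L^2$, so it is uniformly integrable and the limit has mean $z_u^*$. Fatou's lemma gives the second-moment bound. $\square$

## B. Proof of Theorem 3.7

Subtracting the equations (1) at $x$ and $x'$ gives

$$\max_u\|z_u^*(x')-z_u^*(x)\|\le\kappa\Lambda\|x'-x\|.\tag{10}$$

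The same bound holds for the aggregates. By the implicit function theorem, $z^*$ is differentiable and

$$Dz_u^*=\partial_x\sigma_u+\partial_a\sigma_u\sum_vP_{uv}Dz_v^*.$$

Iterating this identity gives the absolutely convergent series

$$\nabla\Phi(x)=\sum_{k\ge0}\mathbb E\,(J_0\cdots J_{k-1}H_k)^\top,\tag{11}$$

where the factors are evaluated at the exact aggregates along an infinite walk. Since $\Pr(R\ge k)=r^k$, this proves (6).

**Lemma B.1.** *For every walk, $\|\partial_x^j\partial_{\mathbf a}^s\Psi\|\le C$ on $\mathcal X\times\mathbb B(B+1)^{R+1}$ whenever $j\le1$ and $j+s\le3$.*

*Proof.* Differentiate $J_0\cdots J_{k-1}H_k$ at most three times in unit directions. This produces at most $(k+1)^3$ products. In each, all but at most five factors are undifferentiated matrices $J_i$ with $i\ge1$, which have norm at most $q$. The other factors have norm at most $\Lambda$, by Assumption 3.5. Since $q\ge1/2$ and $q/r\le1-1/(2\kappa)$, the derivative of (5) is bounded by

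$$16\Lambda^5\sum_{k\ge0}(k+1)^3(q/r)^k\le C.\qquad\square$$

**Lemma B.2.** *There are $\theta,\tau_*\ge1/C$ and $1\le\bar L\le C$ such that, given $\tau_*$-pilots at $x$ and $x'$,*

$$\mathbb E\,\texttt{Grad}(x)=\nabla\Phi(x),\qquad\|\texttt{Grad}(x)\|_{L^2}\le\bar L,$$

$$\mathbb E\,\texttt{Diff}(x,x')=\nabla\Phi(x')-\nabla\Phi(x),\qquad\|\texttt{Diff}(x,x')\|_{L^2}\le\bar L\|x'-x\|.$$

*Each call uses at most $C$ local operations and pilot queries in expectation. For affine node maps, $\tau_*\ge B$.*

*Proof.* Put $L=0$ if the node maps are affine, and $L=3\Lambda$ otherwise. Let $V$ and $\tau$ be the values (3) for an $(r,L,B+1)$-system, so that $\kappa$ is replaced there by $2\kappa$. Every call of `Debias` below uses the contraction parameter $r$. Define

$$\tau_*=\frac\tau2,\qquad\omega=\min\Big\{\frac\tau2,\frac1{6\kappa\Lambda}\Big\},\qquad\theta=\frac{\omega}{\kappa\Lambda}.$$

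These quantities are at least $1/C$. If $L=0$, then $\tau_*=\sqrt V\ge B$.

*The gradient.* The maps $\sigma_u(x,\cdot)$ form an $(r,L,B+1)$-system with $\mathcal C=\mathbb B(B)$ and $\rho=1$. Condition on the walk. By Proposition 3.2, the sampler of `Grad` has mean $\mathbf a^*(x)$ and second moment at most $V_R=(R+1)V$.

We run the outer `Debias` on $\mathcal C^{R+1}$ with the bound $V_R$. The starting point zero is admissible, because $\|\mathbf a^*\|^2\le V_R$ and $\tau_0^2=4V_R$. By Lemmas A.1 and B.1, the output has conditional mean $\Psi(x,\mathbf a^*(x))$. Its conditional $L^2$ norm and expected cost are both at most $C(R+1)$. Averaging over the walk proves the claims, since $\mathbb E(R+1)^s=O(\kappa^s)$ for each fixed $s$.

*The lifted system.* Suppose $0<\beta\le1$. Take $\mathcal C=\mathbb B(B)\times\mathbb B(\omega)$ and $\rho=\omega$. This set is invariant under $\Sigma_u$, because on $\mathcal C$

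$$\|\sigma_u^\sharp(a,w)\|\le\Lambda\theta+q\omega=\omega.$$

On $\mathcal C+\mathbb B(\rho)$ we have $\|w\|\le2\omega$, and both $a$ and $a+\beta w$ lie in $\mathbb B(B+1)$. Differentiating (7) gives

$$\|\partial_w\sigma_u^\sharp\|\le q,\qquad\|\partial_a\sigma_u^\sharp\|,\ \|\partial_a^2\sigma_u^\sharp\|\le\Lambda(\theta+2\omega)\le3\Lambda\omega,\qquad\|\partial_a\partial_w\sigma_u^\sharp\|,\ \|\partial_w^2\sigma_u^\sharp\|\le\Lambda.$$

Thus $\Sigma_u$ has Lipschitz constant at most $q+3\Lambda\omega\le r$, and its derivative is $3\Lambda$-Lipschitz. It is affine whenever $\sigma_u(x,\cdot)$ and $\sigma_u(x',\cdot)$ are. So the lifted maps form an $(r,L,B+1)$-system.

By (10), the equilibrium stated after (7) lies in $\mathcal C^{\mathcal V}$. If $a_0$ comes from a $\tau_*$-pilot at $x$, then $(a_0,0)$ has $L^4$ error at most $\tau_*+\omega\le\tau$. Proposition 3.2 therefore applies to the lifted system with this pilot.

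*The difference.* Put $v=(x'-x)/\beta$, so that $\|v\|=\theta$. Then

$$\Psi^\sharp(\mathbf a,\mathbf w)=\int_0^1D\Psi(x+s\beta v,\mathbf a+s\beta\mathbf w)[v,\mathbf w]\,ds.$$

By Lemma B.1, $\Psi^\sharp$ and its first two derivatives are bounded by $C\sqrt{R+1}$ on the $\rho$-neighborhood of $\mathcal C^{R+1}$, uniformly in $\beta$. Apply Lemma A.1 as before. Given the walk, `Diff` has mean

$$\Psi(x',\mathbf a^*(x'))-\Psi(x,\mathbf a^*(x)),$$

$L^2$ norm at most $C\beta(R+1)^{3/2}$, and expected cost at most $C(R+1)$. Averaging over the walk gives the required mean and an $L^2$ norm of at most $C\beta$.

If $\beta>1$, the bound for `Grad` also gives an $L^2$ norm of at most $C\beta$. The case $\beta=0$ is trivial. Since $\beta=\|x'-x\|/\theta$, the lemma follows. $\square$

*Proof of Theorem 3.7.* Set

$$M=\min\{1/\epsilon,\ N\log(1/\epsilon)\},\qquad K=\lceil\sqrt M\rceil,\qquad\eta=\frac1{2\bar L},\qquad T=\lceil40\bar L\Delta/\epsilon\rceil.$$

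*Anchors.* If $M=1/\epsilon$, average $\lceil24\bar L^2/\epsilon\rceil$ calls of `Grad`.

Otherwise, compute all aggregates to accuracy $q^DB$ by $O(D)$ fixed-point sweeps. Then evaluate the first $D$ terms of (11) at these aggregates. This takes $O(D)$ sweeps of the adjoint recursion

$$y_v^{(k+1)}=\sum_uP_{uv}(\partial_a\sigma_u)^\top y_u^{(k)},$$

started from $y_u^{(0)}=1/|\mathcal S|$ on $\mathcal S$ and zero elsewhere. Term $k$ is $\sum_u(\partial_x\sigma_u)^\top y_u^{(k)}$. The inexact aggregates change this term by at most $C(k+1)q^{k+D}$, and the omitted tail is at most $Cq^D$. Some $D\le C\log(1/\epsilon)$ therefore suffices.

In both cases an anchor costs at most $CM$.

*Stationarity.* Lemma B.2 and Jensen's inequality show that $\nabla\Phi$ is $\bar L$-Lipschitz on $\mathcal X$. Put $s_t=\|x^{t+1}-x^t\|$ and $e_t=\|g^t-\nabla\Phi(x^t)\|$. Between anchors, conditional unbiasedness gives $\mathbb Ee_t^2\le\mathbb Ee_{t-1}^2+\bar L^2\mathbb Es_{t-1}^2/K$. Each step affects fewer than $K$ later errors, so

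$$\sum_{t<T}\mathbb Ee_t^2\le\frac{T\epsilon}{24}+\bar L^2\sum_{t<T}\mathbb Es_t^2.\tag{12}$$

The projection gives $\langle g^t,x^{t+1}-x^t\rangle\le-2\bar Ls_t^2$. By smoothness and Young's inequality,

$$\Phi(x^{t+1})-\Phi(x^t)\le-2\bar Ls_t^2+e_ts_t+\frac{\bar L}2s_t^2\le-\bar Ls_t^2+\frac{e_t^2}{2\bar L}.$$

Summing and using (12) yields

$$\bar L^2\sum_{t<T}\mathbb Es_t^2\le2\bar L\Delta+\frac{T\epsilon}{24}.\tag{13}$$

For $x\in\mathcal X$, the quantity $\|x-\mathrm{Proj}_{\mathcal X}(x-\eta g)\|/\eta$ is nonincreasing in $\eta$ (Beck, 2017, Theorem 10.9). Since $\eta\le1$, this gives $\|\mathcal G(x^t)\|\le2\bar Ls_t+e_t$. By (12) and (13),

$$\mathbb E\|\mathcal G(\hat x)\|^2\le\frac1T\sum_{t<T}\mathbb E\big[8\bar L^2s_t^2+2e_t^2\big]\le\frac{20\bar L\Delta}{T}+\frac\epsilon2\le\epsilon.$$

*Cost.* The cost bounds of Lemma B.2 hold conditionally on the past. Excluding the work inside pilots, the expected number of local operations and pilot queries is at most

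$$C\big[(1+T/K)M+TK\big]\le C\Delta\sqrt M/\epsilon=C\mathcal W.$$

Pilots use no derivatives, so this bounds the number of vector–Jacobian products. The zero pilot gives (a), and the sampled pilot gives (b). For the cached pilot, Cauchy–Schwarz and (13) give $\mathbb E\sum_ts_t\le C\Delta\epsilon^{-1/2}$. Substituting this into the cost from Section 3.5 proves (c). $\square$

## C. Proof of Proposition 3.9

Proposition 3.2 still applies to the maps $\sigma_u(x,\cdot)$, and (6) remains valid. The proof of Lemma B.1 shows that $\Psi$ is bounded by $C$ and is $C$-Lipschitz. By (6) and (10), $\nabla\Phi$ is $\bar L$-Lipschitz for some $1\le\bar L\le C$.

Given a walk, average $2^k$ outputs of the sampler of `Grad`, and let $\mathbf a_k$ be the projection of this average onto $\mathbb B(B)^{R+1}$. Then

$$\mathbb E\|\Psi(x,\mathbf a_k)-\Psi(x,\mathbf a^*)\|^2\le C2^{-k}.$$

Put $X_0=\Psi(x,\mathbf a_0)$. For $k\ge1$, put $X_k=\Psi(x,\mathbf a_k)-\Psi(x,\mathbf a_{k-1})$, using the same walk in both terms. Each $X_k$ has second moment at most $C2^{-k}$ and expected cost at most $C2^k$.

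For each $k\le D$, average $(D+1)2^{D-k}$ independent copies of $X_k$, and add these averages. This multilevel estimate of $\nabla\Phi(x)$ has variance and squared bias at most $C2^{-D}$. Its expected cost is at most $C(D+1)^22^D$.

Taking $D=\lceil\log_2(C/\epsilon)\rceil$ gives an anchor at cost $C\epsilon^{-1}\log^2(1/\epsilon)$. Run Algorithm 2 with this anchor and $K=1$. The stationarity argument of Appendix B applies unchanged. $\square$

## D. Proof of Theorem 4.1

The notation of this appendix is local to it. We use a randomly rotated chain (Carmon et al., 2020) whose noise is concentrated at the current link (Arjevani et al., 2023). Put

$$n=\min\{\lfloor N/2\rfloor,\lfloor1/\epsilon\rfloor\},\qquad\lambda=4\sqrt\epsilon,\qquad T=\Big\lfloor\frac1{64\sqrt n\,\epsilon}\Big\rfloor.$$

For small enough $\epsilon_0$, we have $T\ge2$.

**Construction.** Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Fix a smooth nondecreasing $\chi:\mathbb R\to[0,4]$ with bounded first and second derivatives, such that $\chi(s)=2+s$ on $[-1,1]$. Put

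$$\varphi(s)=\sqrt n\,\chi(s/\sqrt n),\qquad\nu(s)=\int_0^{-s}\Gamma(v)\,dv.$$

For $y\in\mathbb R^{T\times n}$, set $\gamma_0=1$ and

$$b_t=\frac1n\sum_j\Gamma(y_{tj}),\qquad\gamma_t=\Gamma(b_t),\qquad w_t=\gamma_{t-1}\Big(1-\Gamma\Big(\sum_{s\ge t}\gamma_s\Big)\Big).$$

Define

$$h(y)=\frac1n\sum_{t,j}\big[\nu(y_{tj})-\gamma_{t-1}\chi(y_{tj})\big],\qquad h_i(y)=h(y)+\sum_tw_t\Big[\frac1n\sum_j\varphi(y_{tj})-\varphi(y_{ti})\Big].$$

The $h_i$ average to $h$, and $h(0)-\inf h\le4T$.

The graph consists of $n$ isolated nodes with self-loops and zero node maps. Each node is a labeled subgraph, and subgraph $i$ has loss $\sqrt n\,\lambda^2h_i(U^\top x/\lambda)$. Here $U$ is a uniformly random $p\times nT$ matrix with orthonormal columns $U_{tj}$. The size is $2n\le N$, and the gap at $x^0=0$ is at most $4\sqrt n\,\lambda^2T\le1$.

**Regularity.** Every partial derivative of $h$ is $O(1/n)$. Its Hessian is block tridiagonal, with blocks of norm $O(1/n)$. Hence $\|\nabla h\|=O(\sqrt{T/n})$ and $\|\nabla^2h\|=O(1/n)$.

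Call $t$ active if $\sum_{s\ge t}\gamma_s<1/2$. For inactive $t$, the weight $w_t$ and its derivatives vanish. The sum of $\gamma_{t-1}$ over active $t$ is at most $3/2$. Since $\Gamma\ge0$, we have $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$. This has two consequences for derivatives with respect to $b$:

- For active $t$, the gradient and Hessian of $\sum_{s\ge t}\gamma_s$ are $O(1)$.
- In any unit direction, the absolute first and second derivatives of $\gamma_{t-1}$ sum to $O(1)$ over active $t$. For the first derivatives, use Cauchy–Schwarz.

The map $y\mapsto b$ has first derivative $O(n^{-1/2})$ and second derivative $O(n^{-1})$. So, for every unit vector $v$,

$$\sum_t|D_y^kw_t[v,\dots,v]|=O(n^{-k/2})\qquad(k=0,1,2).$$

The $k$-th derivative of each bracket in $h_i$ is $O(n^{(1-k)/2})$. The product rule gives $\|\nabla(h_i-h)\|=O(1)$ and $\|\nabla^2(h_i-h)\|=O(n^{-1/2})$.

Each loss therefore has Hessian $O(1)$ and gradient $O(\sqrt{n\epsilon}+\sqrt{T\epsilon})=O(1)$. Let $\Lambda_0\ge1$ be an absolute bound for both, and take $\mathcal X=\mathbb B(R_0)$ with $R_0=4\Lambda_0\sqrt n$.

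**Unfinished chains are not stationary.** Let $x\in\mathcal X$ and $y=U^\top x/\lambda$, and suppose $b_T=0$. Let $t$ be the first index with $b_t<1/2$. Then $\gamma_{t-1}=1$, and more than $n/2$ indices $j$ have $y_{tj}<1/2$.

Every term of $\partial h/\partial y_{tj}$ is nonpositive. For these indices, either the $\chi$ term or the $\nu$ term equals $-1/n$. Hence

$$\langle U_{tj},\nabla\Phi(x)\rangle\le-\lambda/\sqrt n,\qquad\langle U_{tj},x\rangle<\lambda/2.$$

Projection onto $\mathcal X$ multiplies $x-\nabla\Phi(x)$ by some $\vartheta\in[1-1/(4\sqrt n),1]$. Thus

$$-\langle U_{tj},\mathcal G(x)\rangle\ge\frac{\vartheta\lambda}{\sqrt n}-\frac{(1-\vartheta)\lambda}2\ge\frac{\lambda}{2\sqrt n}.$$

Summing the squares over these indices gives $\|\mathcal G(x)\|^2\ge\lambda^2/8=2\epsilon$.

**Progress is slow.** Maintain a set of revealed coordinates. It consists of all blocks before some block $t$, together with at most $n/4$ coordinates of block $t$. Initially it is empty.

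Consider the open set where every unrevealed coordinate has absolute value below $1/4$. There $\gamma_s=0$ for $s\ge t$, $w_t=\gamma_{t-1}$, and $w_s=0$ for $s>t$. Since $\varphi-\chi$ is constant on $[-1,1]$, the function $h_i$ on this set depends only on the revealed coordinates and on $y_{ti}$.

When loss $i$ is queried, reveal $(t,i)$. If more than $n/4$ coordinates of block $t$ are then revealed, reveal the whole block and move to the next. After $Q=\lfloor(T-1)n/4\rfloor$ queries, block $T$ is still entirely unrevealed.

Now run the algorithm for at most $Q$ queries against a modified oracle. After each revelation, this oracle answers as if all unrevealed columns of $U$ were zero. The queries and output of this run depend only on the algorithm's seed and the columns revealed so far. Given these, each unrevealed column is uniform on the unit sphere of a subspace of dimension at least $p-nT$.

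By Chebyshev's inequality and a union bound, the probability that some query or the output has an unrevealed coordinate of absolute value at least $1/4$ is at most

$$\frac{16(Q+1)nTR_0^2}{\lambda^2(p-nT)}.$$

Choose $p$ so that this is at most $0.1$. Outside this event, the modified run and the true run coincide.

Suppose the algorithm used at most $Q/10$ operations in expectation for every $U$. By Markov's inequality, it would stop within $Q$ operations with probability at least $0.9$. With probability at least $0.8$, its output would then satisfy $b_T=0$. Hence $\mathbb E\|\mathcal G(\hat x)\|^2\ge1.6\epsilon$ for some fixed $U$, a contradiction. Since $Q=\Omega(\sqrt n/\epsilon)$ for small enough $\epsilon_0$, the theorem follows. $\square$
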